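# Being Bayesian, Even All the Way, Only Slows Overconfidence in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian distribution on the last layer keeps the confidence of a ReLU classifier below one far away from the data, but the known bound can deteriorate quickly as data accumulate. We determine how much is gained by more features, more Bayesian layers, or exact inference. For $m$ training points in a ball of $\mathbb R^n$ and the standard Gaussian prior, the answer is governed by $K=\min(n,\log m)$. With infinite width, exact inference and worst-case inputs, the far-away confidence is typically $1-\exp(-\Theta(K^{3/2}))$, and its mean is $1-\Theta(K^{-3/4})$. No finite width improves on this mean, apart from a term exponentially small in the width. For infinitely wide Laplace approximations, the worst-case far-away logit per unit of slope is $\Theta(K^{3/4})$ for the last layer and $\Theta(K^{1/4})$ for all layers. The previous last-layer bound gives at least order $\sqrt m$ on the same data. The guarantee can thus be made independent of the sample size, or of the dimension, but not of both.

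## 1 Introduction

A classifier should be unsure about inputs that lie far from everything it has seen. Point-estimated ReLU networks do the opposite: along almost every ray, their confidence tends to one (Hein et al., 2019). Kristiadi, Hein and Hennig (2020) proved that a Gaussian distribution on the weights, even on the last layer alone, keeps this limit strictly below one. Their bound depends on the smallest eigenvalue of the covariance, which shrinks as the training set grows. They also raised the case of infinitely many features, which they examined only empirically.

One may hope that a fuller Bayesian treatment gives a bound that does not deteriorate. A very wide network has hidden units that are inactive on all training data and active far away. Their output weights keep their prior uncertainty forever.

We show that this hope is justified in a fixed input dimension and fails as the dimension grows. In high dimension, suitable averages of a ReLU network are analytic functions of a parameter. Labels in a ball then determine the slope at infinity, up to a small error, by analytic continuation. We find the exact order of this error and obtain:

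1. matching upper and lower bounds on the far-away confidence of exact inference in infinitely wide networks of any fixed depth;
2. a lower bound on the confidence of exact inference at finite width, and a large-sample version for every input distribution whose support contains the ball; and
3. matching bounds for last-layer and all-layer Laplace approximations, which turn out to have different exponents.

Section 2 states the results and Section 3 discusses earlier work. All proofs are in Appendix A.

## 2 Analysis

### 2.1 Preliminaries

**Definitions.** The data are $\mathcal D=\{(x_i,y_i)\}_{i=1}^m$, with labels in $\{0,1\}$ and inputs in the ball $\mathcal X=\{x\in\mathbb R^n:\|x\|\le r\}$. Inputs may repeat. The likelihood is $p(y=1\mid x,f)=\sigma(f(x))$, where $\sigma$ is the logistic function. We assume $n,m\ge3$ and set

$$K:=\min(n,\log m).$$

A network with $L\ge 1$ hidden layers of width $d$ is defined for $u\in\mathbb R^{n+1}$ by

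$$h_0(u)=u,\qquad h_l(u)=\sqrt{2/d}\;\mathrm{ReLU}(W_lh_{l-1}(u)),\qquad g(u)=w^\top h_L(u).$$

Its logit is $f(x)=g(\bar x)$ with $\bar x=(x,1)$, so biases enter in the first layer. Under the prior, all weights are independent standard Gaussians. A radius $r$ of order one corresponds to standardized coordinates with the usual $1/n$ scaling of the weight variance. The positive constants $c,C$ depend only on $r$ and $L$ and may change between lines. "$K$ is large" means that $K$ exceeds such a constant.

A kernel has *profile* $\kappa$ if it equals $\|u\|\|u'\|\,\kappa(\cos\angle(u,u'))$, where $\kappa(t)=\sum_{j\ge0}b_jt^j$, $b_j\ge0$ and $\kappa(1)<\infty$. Let

$$A(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}$$

be the arc-cosine profile (Cho & Saul, 2009). Starting from $A_0(t)=T_0(t)=t$, put

$$A_l=A\circ A_{l-1},\qquad T_l=A_l+T_{l-1}\cdot(A'\circ A_{l-1}).$$

For $d=\infty$, $g$ is the centered Gaussian process with profile $A_L$ (Neal, 1996; Lee et al., 2018). The neural tangent kernel has profile $T_L$ (Jacot et al., 2018).

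For a unit vector $v\in\mathbb R^n$, write $\bar v=(v,0)$. The *far-away slope* and the *far-away doubt* in direction $v$ are

$$S:=\lim_{\delta\to\infty}\frac{f(\delta v)}{\delta}=g(\bar v),\qquad \Delta:=1-\lim_{\delta\to\infty}\max_y p(y\mid\delta v,\mathcal D).$$

Here $p(y\mid x,\mathcal D)$ is the exact posterior predictive. For finite $d$ the limits exist because $f(\delta v)$ is eventually affine in $\delta$. For $d=\infty$ the first limit holds in mean square, and $\Delta$ is the smaller of $P(S>0\mid\mathcal D)$ and $P(S<0\mid\mathcal D)$. The ideal value is $\Delta=1/2$.

**Problem statement.** Given features $\phi$ and weights distributed as $\mathcal N(\mu,\Sigma)$, the probit approximation assigns confidence $\sigma(|z(x)|)$, where

$$z(x)=\frac{\langle\mu,\phi(x)\rangle}{\sqrt{1+\frac\pi8\langle\phi(x),\Sigma\phi(x)\rangle}}.\tag{1}$$

**Theorem 2.1** (Kristiadi et al., 2020, Theorem 2.4). *If $\phi$ is a ReLU network and $\Sigma$ is positive definite, then*

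$$\lim_{\delta\to\infty}|z(\delta v)|\le\frac{\|\mu\|}{\sqrt{\frac\pi8\lambda_{\min}(\Sigma)}}.$$

The right-hand side can grow like $\sqrt m$. We ask how much of this growth remains once the number of features, the number of Bayesian layers and the quality of inference are no longer limited.

### 2.2 Main Results

In this subsection $f$ is drawn from the prior and the labels are drawn from $f$. Hence none of the conclusions can be attributed to misspecification or to approximate inference.

**Theorem 2.2 (Infinite width).** *Let $d=\infty$, let $v$ be a unit vector, and let $0<\varepsilon<1$. There are $c_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon,r,L$, such that:*

*(a) For all inputs $x_1,\dots,x_m\in\mathcal X$,*
$$\mathbb E\Delta\ge cK^{-3/4}\qquad\text{and}\qquad P\big(\Delta\ge e^{-C_\varepsilon K^{3/2}}\big)\ge1-\varepsilon.$$

*(b) For some inputs $x_1,\dots,x_m\in\mathcal X$,*
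$$\mathbb E\Delta\le CK^{-3/4}\qquad\text{and}\qquad P\big(\Delta\le e^{-c_\varepsilon K^{3/2}}\big)\ge1-\varepsilon.$$

Since $K\le n$, part (a) survives any amount of data. Part (b) shows how little doubt survives: when $n\ge\log m$, the typical doubt is smaller than every inverse power of $m$.

The data give no support for this confidence. For any $b\in\mathbb R$, the logit $f(x)-b\,\mathrm{ReLU}(v^\top x-r)$ generates the same labels as $f$ on $\mathcal X$, and its far-away slope is $S-b$. Only the prior rules out these alternatives.

Finite networks have non-Gaussian posteriors and can learn their features. The lower bound on confidence holds for them as well.

**Theorem 2.3 (Finite width).** *For every finite $d$ and every unit vector $v$, there are inputs $x_1,\dots,x_m\in\mathcal X$ such that the exact posterior over all weights satisfies*

$$\mathbb E\Delta\le CK^{-3/4}+Ce^{-cd}.$$

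The second term is necessary. With probability $2^{-d}$, all first-layer units are eventually inactive along the ray, so $\mathbb E\Delta\ge2^{-d-1}$.

The inputs in these theorems depend on $v$. With enough data, no such choice is needed.

**Corollary 2.4 (Large samples).** *Let the inputs be i.i.d., independent of $f$, from any distribution whose support contains $\mathcal X$. For every unit vector $v$ and every $d\le\infty$,*

$$\limsup_{m\to\infty}\mathbb E\Delta\le Cn^{-3/4}+Ce^{-cd}.$$

*If $d=\infty$ and the support equals $\mathcal X$, then all four bounds of Theorem 2.2 hold with $K=n$ for all sufficiently large $m$.*

The main construction uses the paraboloid $\|x-(v^\top x)v\|^2=2v^\top x$, which runs from the origin to infinity in direction $v$. After normalizing $\bar x$, it becomes a round sphere with the origin and the far-away point as opposite poles. We average the network against a family of Beta distributions that moves from one pole to the other. On each spherical harmonic, this average is a finite Blaschke product in the parameter, so it can be extrapolated.

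Extrapolation of order $J$ leaves an error of order $J^{-3/4}$ and amplifies perturbations by $e^{O(J)}$. There are two perturbations. Label noise has size $m^{-c}$, and the Beta distributions we use put mass $e^{-cn}$ outside $\mathcal X$. This allows $J$ of order $\min(n,\log m)$.

### 2.3 Laplace Approximations

We now return to the quantity (1), at infinite width. Let $\Phi$ be a Hilbert-space feature map and $\phi(x)=\Phi(\bar x)$. The *last-layer* model has profile $A_L$, and for it we set $\beta=3/2$. The *all-layer* model is the network linearized in all its weights. It has profile $T_L$, and for it we set $\beta=1/2$.

Write $f_\mu(x)=\langle\mu,\phi(x)\rangle$, and let $\mu$ minimize $\frac12\|\mu\|^2-\sum_i\log p(y_i\mid x_i,f_\mu)$. Following Kristiadi et al. (2020), we allow the prior variance $\sigma_0^2$ to be tuned afterwards:

$$\Sigma^{-1}=\sigma_0^{-2}I+\sum_{i=1}^m\sigma'(f_\mu(x_i))\,\phi(x_i)\otimes\phi(x_i).$$

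Let $S_\mu=\langle\mu,\Phi(\bar v)\rangle$ be the slope of the point estimate, and let $z_\infty=\lim_{\delta\to\infty}z(\delta v)$.

**Theorem 2.5 (Last-layer and all-layer Laplace).** *Let $v$ be a unit vector and $1\le\sigma_0^2\le m$.*

*(a) For all inputs in $\mathcal X$ and all labels,*
$$|z_\infty|\le C\,|S_\mu|\,K^{\beta/2}/\sigma_0 .$$

*(b) If $K$ is large, there is one dataset on which both models satisfy*
$$\tfrac12\le S_\mu\le\tfrac32\qquad\text{and}\qquad z_\infty\ge c\,K^{\beta/2}/\sigma_0 .$$
*Its label frequencies are those of the linear model $\sigma(v^\top x)$, up to rounding. On this dataset, the right-hand side of Theorem 2.1 is at least $c\sqrt m$.*

So $\sqrt m$ can be replaced by $K^{3/4}$ for the last layer, and by nothing of smaller order. Treating all layers lowers the exponent to $1/4$. To keep the far-away logit bounded on this dataset, the prior variance must grow like $K^{3/2}$ in the first case and like $K^{1/2}$ in the second.

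## 3 Related Work

The closest results are those of Kristiadi et al. (2020) and their extension to several classes and to mixtures by Eschenhagen et al. (2021). Both give upper bounds on confidence in terms of $\lambda_{\min}(\Sigma)$. Kristiadi et al. (2021) obtain uniform far-away confidence by adding a specially designed process whose variance grows cubically. Theorem 2.2 shows that infinitely many features under the standard prior cannot replace such a change of model.

Ulmer and Cinà (2021) show that uncertainty scores of ReLU classifiers converge far from the data. D'Angelo and Henning (2021) question whether Bayesian network priors suit out-of-distribution detection. Xu et al. (2021) analyze how the mean prediction of tangent kernel regression extrapolates. To our knowledge, no rates in $m$ and $n$ were known for far-away confidence.

Calvo-Ordoñez et al. (2026) prove that their tangent-feature approximation has at least the predictive variance of a Bayesian last layer. Wilson et al. (2026) find little advantage for full linearization in terms of free energy. Theorem 2.5 gives an unbounded separation for far-away confidence, with its exact order.

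The underlying phenomenon is a quantitative form of Lévy's determinism. Berman (1980) showed that an isotropic Gaussian process on an infinite-dimensional sphere is determined by its values on any nonempty open set. Spherical averages are a classical tool in that subject (McKean, 1963). For the Euclidean kernels $\|x-x'\|^{2\beta}$ and noiseless data outside a ball, the same power of $n$ can be read from Boggio's formula (Dipierro & Grunau, 2017).

Our proofs borrow several ideas. Bounding a conditional variance with a compactly supported function is the method of local nondeterminism (e.g. Lan et al., 2018), to which we add the dependence on dimension. Choosing an extrapolation order logarithmic in the noise level follows Demanet and Townsend (2019). The Hermite expansion of network kernels is from Daniely et al. (2016). The infinite-width estimates in Lemma A.1 are essentially known (Bietti & Bach, 2021; Chen & Xu, 2021). The sampling step in Lemma A.4 is Maurey's method (Pisier, 1981).

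## 4 Conclusion

Under the standard Gaussian prior, Bayesian inference can slow the growth of far-away confidence to a rate set by $\min(n,\log m)$, and neither width nor exact inference can stop it. Our results cover binary classification with fully connected networks of fixed depth, equal widths and first-layer biases. The Laplace results concern the infinite-width kernel models. We have not treated biases in later layers, or found the finite-sample rate for a given smooth input distribution.

## Appendix A: Proofs

For a profile $\kappa=\sum_jb_jt^j$, define

$$\mathcal E_\kappa(K)=\sum_jb_j\min(1,j/K)^2 .$$

Throughout, $\Phi$ is a feature map for $\kappa$. The form of the kernel makes $\Phi$ continuous and positively homogeneous. For the covariance of $g$, we may take $\Phi(u)=g(u)$ as an element of $L^2$ of the prior.

### A.1 The Profiles

**Lemma A.1.** *(a) If $(\kappa,\beta)$ is $(A_L,3/2)$ or $(T_L,1/2)$, then $b_0,b_1\ge c$ and $b_j\ge cj^{-1-\beta}$ for even $j\ge2$. Also $\mathcal E_\kappa(K)\le CK^{-\beta}$.*

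*(b) For $16\le d<\infty$, the covariance of $g$ has a profile $\kappa$ with $\kappa(1)=1$ and $\mathcal E_\kappa(K)\le CK^{-3/2}+Ce^{-cd}$. Moreover, for each unit $u$ there is an event $\mathcal G$, determined by the hidden layers, such that*

$$P(\mathcal G^c)\le Le^{-d/8},\qquad\mathbb E\big[\|h_l(u)\|^{-2}\mathbf 1_{\mathcal G}\big]\le4^l\quad(0\le l\le L).\tag{2}$$

*Proof.* Since $\min(1,j/K)\le2(1-e^{-j/K})$, we have, with $t=e^{-1/K}$,

$$\mathcal E_\kappa(K)\le2\big(\kappa(1)-\kappa(t)\big),\qquad\mathcal E_\kappa(K)\le4\big(\kappa(1)-2\kappa(t)+\kappa(t^2)\big).\tag{3}$$

For $0\le\theta\le\pi$ we also have

$$0\le A(\cos\theta)-\cos\theta=\frac{\sin\theta-\theta\cos\theta}{\pi}\le\frac{\theta^3}{3\pi}.\tag{4}$$

(a) We have $A(0)=1/\pi$, $A'(0)=1/2$ and $A''(t)=1/(\pi\sqrt{1-t^2})$. So $A$ has nonnegative coefficients. For even $j\ge2$, the coefficient of $t^j$ is at least $cj^{-5/2}$ in $A$, and at least $cj^{-3/2}$ in $T_1=A+tA'$. Coefficientwise, $A_l\ge A_{l-1}/2$ and $T_l\ge T_{l-1}/2$. This gives the lower bounds.

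Let $\theta=\arccos t$. By (4) and induction, $t\le A_l(t)\le t+l\theta^3/(3\pi)$. The second inequality in (3) then gives $\mathcal E_{A_L}(K)\le CK^{-3/2}$. Next, $T_l(1)=l+1$ and $A'(\cos\theta)=1-\theta/\pi$, so

$$T_l(1)-T_l(t)\le(1-t)+l\theta/\pi+T_{l-1}(1)-T_{l-1}(t).$$

Hence $T_L(1)-T_L(t)\le C\theta$, and the first inequality in (3) gives $\mathcal E_{T_L}(K)\le CK^{-1/2}$.

(b) Write $g(u)=G(W_1u)$, where $G$ is determined by the later layers. For unit vectors $u,u'$, the vectors $W_1u$ and $W_1u'$ are standard Gaussian with correlation $t=u^\top u'$. Let $G_j$ be the degree-$j$ part of the Hermite expansion of $G$. Mehler's formula gives $\mathbb E\,g(u)g(u')=\sum_jt^j\,\mathbb E\|G_j\|_{L^2}^2$. By homogeneity, the covariance has a profile $\kappa$.

Let $\mathcal G$ be the event that at least $d/4$ units are active at $u$ in every layer. Given $h_{l-1}(u)\neq0$, the number $k$ of active units in layer $l$ is Binomial$(d,1/2)$. Given also $k$, the ratio $\|h_l\|^2/\|h_{l-1}\|^2$ has the law of $(2/d)\chi_k^2$. Now (2) follows from Hoeffding's inequality and from $\mathbb E[1/\chi_k^2]=1/(k-2)\le8/d$ for $k\ge d/4$.

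Write $h_l=h_l(u)$ and $h_l'=h_l(u')$, and let $\theta_l$ be their angle. The conditional mean of $\langle h_{l+1},h'_{l+1}\rangle$ is $\|h_l\|\|h_l'\|A(\cos\theta_l)$. Therefore

$$\kappa(t)-t=\sum_{l<L}\mathbb EV_l,\qquad V_l=\|h_l\|\|h_l'\|\big(A(\cos\theta_l)-\cos\theta_l\big)\ge0,$$

with $V_l=0$ if either vector vanishes. In particular, $\kappa(1)=1$.

Put $D_l=\|h_l-h_l'\|$. Plane geometry gives $\|h_l\|\|h_l'\|\theta_l^2\le\frac{\pi^2}4D_l^2$ and $\theta_l\le\pi D_l/\|h_l\|$. By (4),

$$V_l\le CD_l^2\min(1,D_l/\|h_l\|).$$

Since ReLU is 1-Lipschitz and $\mathbb E(2\chi_d^2/d)^3\le120$, we have $\mathbb ED_l^6\le120^l\|u-u'\|^6$. Splitting on $\mathcal G$ and using Cauchy–Schwarz with (2) gives

$$0\le\kappa(t)-t\le C(1-t)^{3/2}+Ce^{-cd}.$$

The second inequality in (3) finishes the proof. ∎

### A.2 A Function That the Data Cannot Detect

We use the following fact. Let $k$ be a positive semidefinite (psd) kernel on the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$. Suppose that $\kappa(u^\top u')-k(u,u')$ is psd and that $k(\bar v,\bar v)>0$. Then there is a vector $a$ with

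$$\langle a,\Phi(u)\rangle=\frac{k(u,\bar v)}{k(\bar v,\bar v)}\quad(u\in\mathbb S^n),\qquad\|a\|^2\le\frac1{k(\bar v,\bar v)}.\tag{5}$$

Indeed, Cauchy–Schwarz gives $|\sum_i\lambda_ik(u_i,\bar v)|^2\le k(\bar v,\bar v)\|\sum_i\lambda_i\Phi(u_i)\|^2$, and the Riesz representation theorem applies.

**Lemma A.2.** *For $(\kappa,\beta)$ as in Lemma A.1(a), there is a vector $a$ with*

$$\langle a,\Phi(\bar v)\rangle=1,\qquad\|a\|^2\le CK^\beta,\qquad\sup_{x\in\mathcal X}|\langle a,\Phi(\bar x)\rangle|\le1/m.$$

*Proof.* For $x\in\mathcal X$, the unit vector $u=\bar x/\|\bar x\|$ satisfies $|u^\top\bar v|\le\rho:=r/\sqrt{1+r^2}<1$. We give two constructions and take the one with the smaller norm.

*Squared norm at most $C(\log m)^\beta$.* Apply (5) to $k(u,u')=\sum_{j\ge J}b_j(u^\top u')^j$. Then $\|a\|^2\le CJ^\beta$ by Lemma A.1, and $|\langle a,\Phi(\bar x)\rangle|\le\sqrt{1+r^2}\,\rho^J$ on $\mathcal X$. Take $J=\lceil C\log m\rceil$.

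*Squared norm at most $Cn^\beta$.* Let $\eta\in\mathbb R^{n+1}$ have i.i.d. coordinates with density proportional to $(\sin(s/6)/s)^6$. This law is symmetric and has a finite fourth moment. Its characteristic function vanishes outside $(-1,1)$. Put $\omega=\sqrt{n+1}\,U\eta$, where $U$ is an independent uniformly random orthogonal matrix.

A vector of norm at least one has a coordinate of size at least $(n+1)^{-1/2}$ in every orthonormal basis. Conditioning on $U$ therefore gives

$$\mathbb E\cos(\omega^\top q)=0\quad\text{for }\|q\|\ge1.$$

It also gives $\mathbb E\omega_1^4\le3(n+1)^2\,\mathbb E\eta_1^4$, so $\mathbb E|\omega_1|^{2\beta}\le Cn^\beta$. With $s_0=\sqrt{2(1-\rho)}$, define

$$k_*(q)=\int_0^{s_0}s^{2\beta-1}\,\mathbb E\cos(\omega^\top q/s)\,ds,\qquad k_0(u,u')=k_*(u-u')+k_*(u+u').$$

The kernel $k_0$ is continuous and rotation invariant. It is psd because $\cos(p-p')+\cos(p+p')=2\cos p\cos p'$. Since $k_*(q)=0$ for $\|q\|\ge s_0$, we have $k_0(u,\bar v)=0$ whenever $|u^\top\bar v|\le\rho$, and $k_0(\bar v,\bar v)=s_0^{2\beta}/(2\beta)$. By (5), it suffices to show that $\kappa-cn^{-\beta}k_0$ is psd.

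For a real spherical harmonic $Y$, write $[k]_Y=\iint k(u,u')Y(u)Y(u')\,du\,du'$, using the uniform probability measure. A continuous rotation-invariant kernel is psd if and only if all these numbers are nonnegative (Schoenberg, 1942). So we need $[k_0]_Y\le Cn^\beta[\kappa]_Y$.

If $Y$ has odd degree, then $[k_0]_Y=0$. If $Y=1$, then $[k_0]_Y\le C$ and $[\kappa]_Y\ge b_0\ge c$. Now let $Y$ have even degree at least two. Set $\chi(p)=\cos p-1$ if $\beta=1/2$, and $\chi(p)=\cos p-1+p^2/2$ if $\beta=3/2$. In both cases $\chi$ has constant sign, and

$$\int_0^\infty s^{2\beta-1}\chi(p/s)\,ds=I_\beta|p|^{2\beta}$$

for a finite constant $I_\beta$. Since $Y$ is orthogonal to affine functions,

$$\big[\chi(\omega^\top(u-u')/s)\big]_Y=\big[\cos(\omega^\top(u-u')/s)\big]_Y\ge0.$$

We may therefore extend the integral over $s$ to $(0,\infty)$. Fubini's theorem and the rotation invariance of $\omega$ give

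$$[k_0]_Y=2[k_*(u-u')]_Y\le2I_\beta\,\mathbb E|\omega_1|^{2\beta}\,\big[\|u-u'\|^{2\beta}\big]_Y.$$

With $t=u^\top u'$, we have $\|u-u'\|^{2\beta}=2^\beta(1-t)^\beta$. For $j\ge1$, its $j$th Taylor coefficient has size at most $Cj^{-1-\beta}$. Each $[t^j]_Y$ is nonnegative, and it vanishes for $j=0$ and for odd $j$. By Lemma A.1,

$$[k_0]_Y\le Cn^\beta\sum_{j\ge2\text{ even}}j^{-1-\beta}[t^j]_Y\le Cn^\beta[\kappa]_Y.\qquad∎$$

### A.3 Predicting the Slope from the Ball

**Lemma A.3.** *For each integer $J\ge1$ there are finitely many nodes $\zeta_i\in[-\frac18,\frac18]$ and real weights $\gamma_i$, with $\sum_i|\gamma_i|\le e^{12J}$, such that the following holds. If $F$ is analytic near the closed unit disc, with $|F|\le1$ and $|F'|\le\Lambda$ on that disc, then*

$$\Big|F(1)-\sum_i\gamma_iF(\zeta_i)\Big|\le C\min(1,\Lambda/J).$$

*Proof.* There is an even trigonometric polynomial $Q\ge0$ of degree at most $J$ with $\int_{-\pi}^\pi Q=1$ and $\int_{-\pi}^\pi|\theta|Q(\theta)\,d\theta\le C/J$. This is the Jackson kernel (DeVore & Lorentz, 1993, Chapter 7). Put $\mathcal JF=\int_{-\pi}^{\pi} F(e^{\mathrm i\theta})Q(\theta)\,d\theta$. Then $|F(1)-\mathcal JF|\le C\min(1,\Lambda/J)$.

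For any $H$ analytic near the disc, $\mathcal JH$ is a combination of the first $J+1$ Taylor coefficients of $H$, with weights in $[-1,1]$. Cauchy's estimate gives

$$|\mathcal JH|\le4^{J+1}\max_{|\zeta|=1/4}|H(\zeta)|.\tag{6}$$

Take $M=4J$ equally spaced nodes from $-1/8$ to $1/8$, with Lagrange polynomials $\ell_i$. Put $\mathcal IF=\sum_iF(\zeta_i)\ell_i$ and $\gamma_i=\mathcal J\ell_i$. On $|\zeta|=1/4$,

$$|\ell_i(\zeta)|\le\frac{(3(M-1)/2)^{M-1}}{(i-1)!\,(M-i)!}.$$

These bounds sum to at most $(3e)^{M-1}$. By (6), $\sum_i|\gamma_i|\le4^{J+1}(3e)^{4J}\le e^{12J}$.

Apply Hermite's contour formula for the interpolation error to $F-F(0)$, integrating over the unit circle. On $|\zeta|=1/4$ it gives

$$|F-\mathcal IF|\le\tfrac43(3/7)^M\min(2,\Lambda).$$

Since $4(3/7)^4<1/2$, (6) yields $|\mathcal JF-\mathcal J\mathcal IF|\le C2^{-J}\min(2,\Lambda)\le C\min(1,\Lambda/J)$. Finally, $\mathcal J\mathcal IF=\sum_i\gamma_iF(\zeta_i)$. ∎

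**Lemma A.4.** *Let $K$ be large and $N=\lfloor\sqrt m\rfloor$. There are random points $x_1,\dots,x_N\in\mathcal X$ and random weights $\nu_i$ with $\sum_i|\nu_i|\le m^{1/16}$ such that, for every profile $\kappa$,*

$$\mathbb E\Big\|\Phi(\bar v)-\sum_{i=1}^N\nu_i\Phi(\bar x_i)\Big\|^2\le C\mathcal E_\kappa(K)+C\kappa(1)e^{-cK}.$$

*Proof.* **Step 1: the paraboloid.** For $\xi\in\mathbb S^{n-1}$, put $B=(1+v^\top\xi)/2$, $\xi_\perp=\xi-(v^\top\xi)v$, and

$$u(\xi)=\big(Bv+\xi_\perp/\sqrt2,\;1-B\big)\in\mathbb R^{n+1}.$$

Then $u(\xi)^\top u(\xi')=(1+\xi^\top\xi')/2$ and $u(v)=\bar v$. For $\xi\ne v$, we can write $u(\xi)=(1-B)\bar x$ with a unique $x=x(\xi)$. Since $\|\bar x\|=1/(1-B)$, this point lies in $\mathcal X$ exactly when $B\le B_0:=1-(1+r^2)^{-1/2}$.

Let $\Psi(\xi)=\Phi(u(\xi))$ and $\alpha=(n-1)/2$. The Gegenbauer polynomials of $\mathbb S^{n-1}$, normalized by $P_k(1)=1$, are

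$$P_k(t)={}_2F_1\big(-k,\,k+2\alpha-1;\,\alpha;\,\tfrac{1-t}2\big).$$

The function $\varphi_j(t)=((1+t)/2)^j$ defines a psd kernel. Hence $\varphi_j=\sum_ka_{jk}P_k$ with $a_{jk}\ge0$ and $\sum_ka_{jk}=1$.

The product formula states that the average of $P_k(\xi^\top\xi')$ over rotations of $\xi'$ fixing $v$ is $P_k(v^\top\xi)P_k(v^\top\xi')$. So for any finite signed measure $\pi$ invariant under these rotations,

$$\Big\|\int\Psi\,d\pi\Big\|^2=\sum_jb_j\sum_ka_{jk}\Big(\int P_k(v^\top\xi)\,d\pi\Big)^2.\tag{7}$$

The operator $\mathcal L\varphi=t\varphi'-(1-t^2)\varphi''/(n-1)$ satisfies $\mathcal LP_k=\lambda_kP_k$, where $\lambda_k=k(k+n-2)/(n-1)$. Since $n\ge3$,

$$\sum_ka_{jk}\lambda_k^2=(\mathcal L^2\varphi_j)(1)=\frac j2+\frac{n+1}{n-1}\cdot\frac{j(j-1)}4\le j^2.\tag{8}$$

**Step 2: Beta averages.** Define $\epsilon_0\in(0,1)$ by $16^{\epsilon_0}=1+B_0/2$. For $-1<\zeta<1$, put $s=\epsilon_0\alpha(1+\zeta)/(1-\zeta)$. Let $\pi_\zeta$ be the law of $\xi$ under which $B\sim\mathrm{Beta}(s,\alpha)$ and the direction of $\xi_\perp$ is independent and uniform.

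In Pochhammer notation, $\mathbb E(1-B)^i=(\alpha)_i/(\alpha+s)_i$. The Chu–Vandermonde identity ${}_2F_1(-k,p;q;1)=(q-p)_k/(q)_k$ therefore gives

$$F_k(\zeta):=\int P_k(v^\top\xi)\,d\pi_\zeta=\prod_{i=0}^{k-1}\frac{s-\alpha-i}{s+\alpha+i}=\prod_{i=0}^{k-1}\frac{\zeta-\rho_i}{1-\rho_i\zeta},$$

where $\rho_i=(\alpha+i-\epsilon_0\alpha)/(\alpha+i+\epsilon_0\alpha)\in(0,1)$. Thus $F_k$ extends to a finite Blaschke product with $F_k(1)=1$. On the closed unit disc,

$$|F_k|\le1,\qquad|F_k'|\le\sum_{i<k}\frac{1+\rho_i}{1-\rho_i}=\sum_{i<k}\frac{\alpha+i}{\epsilon_0\alpha}=\frac{\lambda_k}{\epsilon_0}.$$

Apply (7) to the point mass at $v$ minus $\sum_i\gamma_i\pi_{\zeta_i}$. Lemma A.3 and (8) give

$$\Big\|\Phi(\bar v)-\sum_i\gamma_i\int\Psi\,d\pi_{\zeta_i}\Big\|^2\le C\sum_jb_j\sum_ka_{jk}\min(1,\lambda_k/J)^2\le C\mathcal E_\kappa(J).\tag{9}$$

**Step 3: restriction to the ball.** For $|\zeta|\le1/8$ we have $s\le2\epsilon_0\alpha$. Write $B=G_s/(G_s+G_\alpha)$, with independent Gamma variables of shapes $s$ and $\alpha$. Then

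$$\pi_\zeta(B>B_0)\le\mathbb E\,e^{(G_s-B_0G_\alpha)/2}=2^s(1+B_0/2)^{-\alpha}\le(1+B_0/2)^{-\alpha/2}\le e^{-c_1n}$$

for some $c_1=c_1(r)>0$. Choose $J=\lfloor c_2K\rfloor$, where $12c_2=\min(1/16,\,c_1/2)$. Then

$$\Gamma:=\sum_i|\gamma_i|\le\min\big(m^{1/16},\,e^{c_1n/2}\big).$$

For large $K$ we have $J\ge1$ and $\mathcal E_\kappa(J)\le(K/J)^2\mathcal E_\kappa(K)\le C\mathcal E_\kappa(K)$. Restricting the integrals in (9) to $\{B\le B_0\}$ changes their weighted sum by at most $\sqrt{\kappa(1)}\,e^{-c_1n/2}$ in norm.

**Step 4: sampling.** Draw an index $i$ with probability $|\gamma_i|/\Gamma$, and then draw $\xi\sim\pi_{\zeta_i}$. If $B\le B_0$, output the point $x(\xi)$ with weight $\mathrm{sign}(\gamma_i)\,\Gamma(1-B)/N$. Otherwise output the origin with weight zero.

Take $N$ independent outputs. Their absolute weights sum to at most $\Gamma$. The vector $\sum_i\nu_i\Phi(\bar x_i)$ has the restricted sum of Step 3 as its mean. Its variance is at most $\kappa(1)\Gamma^2/N\le2\kappa(1)m^{-3/8}$. Combining this with (9) and Step 3 proves the lemma. ∎

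### A.4 Exact Inference

*Proof of Theorem 2.2(a).* Take $a$ from Lemma A.2. Put $\psi(x)=\langle a,\Phi(\bar x)\rangle$ and $s=1/\|a\|$. Since $\|\Phi(\bar v)\|=1$, we have $cK^{-3/4}\le s\le1$. Projecting the Gaussian process onto the unit vector $sa$ gives

$$f=sZ\psi+f',\qquad S=sZ+S'.$$

Here $Z\sim\mathcal N(0,1)$ is independent of $(f',S')$, and $S'$ is centered Gaussian with variance at most one. The log-likelihood is 1-Lipschitz in each logit, and $\sum_i|\psi(x_i)|\le1$. So the log-likelihood is $s$-Lipschitz in $Z$.

The event $E=\{|S'|<s|Z|,\ |Z|\le1\}$ has prior probability at least $cs$. The map $Z\mapsto-Z$ preserves both the prior and $E$. On $E$, it reverses the sign of $S$ and changes the likelihood by a factor of at most $e^2$. Hence $\Delta\ge P(E\mid\mathcal D)/(1+e^2)$. Taking expectations gives the first claim.

For the second, choose $M=M(\varepsilon)\ge1$ so that $E'=\{|Z|\le M,\ |S'|\le M\}$ has probability at least $1-\varepsilon/2$. By Markov's inequality, $P(E'\mid\mathcal D)\ge1/2$ with probability at least $1-\varepsilon$. The shifts $Z\mapsto Z\pm3M/s$ map $E'$ into $\{\pm S>0\}$. On $E'$, they multiply the product of prior density and likelihood by at least $\exp(-CM^2/s^2)$. So both signs of $S$ have posterior probability at least $\frac12\exp(-CM^2K^{3/2})$. ∎

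*Proof of Theorems 2.2(b) and 2.3.* Since $\Delta\le1/2$, we may adjust constants and assume that $K$ is large and $d\ge16$. For the high-probability claim, the threshold on $K$ may depend on $\varepsilon$.

Apply Lemma A.4 with $\Phi(u)=g(u)$. By Lemma A.1, we can fix a realization of the points and weights such that

$$R:=S-\sum_{i=1}^N\nu_if(x_i)\qquad\text{satisfies}\qquad\mathbb ER^2\le CK^{-3/2}+Ce^{-cd}.\tag{10}$$

Form $m$ training inputs by repeating each $x_i$ at least $N$ times.

**Step 1: an estimator of the slope.** Let $p_i$ be the fraction of positive labels at $x_i$, and put $\tau=\frac1{16}\log m$. Let $\hat f_i$ be $\sigma^{-1}(p_i)$ clipped to $[-\tau,\tau]$, and set $\hat S=\sum_i\nu_i\hat f_i$.

The clipped inverse is $4e^\tau$-Lipschitz. So if $|f(x_i)|\le\tau$ and $|p_i-\sigma(f(x_i))|\le m^{-1/5}$ for all $i$, then

$$|\hat S-S|\le|R|+\eta,\qquad\eta=4m^{-3/40}.\tag{11}$$

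Let $p$ be the probability that (11) fails. By Hoeffding's inequality, the condition on the $p_i$ fails with probability at most $2N\exp(-m^{1/10})$. For $d=\infty$, the condition on the $f(x_i)$ fails with probability at most $2Ne^{-c\tau^2}$. So in that case $p\le Ce^{-cK^2}$.

For finite $d$, write $g(u)=G(W_1u)$ as before. Standard Gaussian norm bounds give $\|w\|\le2\sqrt d$ and $\|W_l\|_{\rm op}\le3\sqrt d$ for all $l\ge2$, except with probability $Le^{-d/2}$. On this event $G$ is $(3\sqrt2)^L$-Lipschitz.

The conditional mean $\bar g=\mathbb E[g(u)\mid G]$ is the same for all unit $u$, and $\mathbb E\bar g^2\le1$. Apply Chebyshev's inequality to $\bar g$. Apply Gaussian concentration for Lipschitz functions to $g(u)-\bar g$ at each $u=\bar x_i/\|\bar x_i\|$. This gives

$$P\big(\max_i|f(x_i)|>\tau\big)\le Le^{-d/2}+C\tau^{-2}+2Ne^{-c\tau^2}.$$

So in that case $p\le CK^{-2}+Ce^{-cd}$.

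**Step 2: the mean doubt.** Since $\hat S$ is a function of the data, $\Delta\le P(\hat SS\le0\mid\mathcal D)$. The event $\hat SS\le0$ implies $|S|\le|\hat S-S|$. By (11),

$$\mathbb E\Delta\le p+P(|S|\le2|R|)+P(|S|\le2\eta).$$

Given the hidden layers, $S$ and $R$ are jointly centered Gaussian. Call their standard deviations $s_S=\|h_L(\bar v)\|$ and $s_R$. For $d=\infty$, no conditioning is needed and $s_S=1$.

When $s_S>0$, write $R=aS+bZ$, with $Z$ an independent standard Gaussian, $|a|\le s_R/s_S$ and $|b|\le s_R$. If $s_R/s_S\le1/4$, then $|S|\le2|R|$ implies $|S|\le4s_R|Z|$. The ratio $S/(s_SZ)$ is standard Cauchy, so this has conditional probability at most $4s_R/s_S$. The same bound is trivial if $s_R/s_S>1/4$. The conditional probability of $|S|\le2\eta$ is at most $2\eta/s_S$.

Using (2) with $u=\bar v$ and Cauchy–Schwarz, we obtain

$$\mathbb E\Delta\le p+Le^{-d/8}+C\big(\sqrt{\mathbb ER^2}+\eta\big).\tag{12}$$

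With (10), this proves Theorem 2.3 and the first claim of Theorem 2.2(b).

**Step 3: the typical doubt.** Let $d=\infty$ and $b=\varepsilon/4$, so that $P(|S|\le2b)\le\varepsilon/2$. For large $K$ we have $\eta\le b/2$. Since $R$ is Gaussian, the event $E=\{|\hat S-S|\ge b\}$ has probability

$$q\le p+2\exp(-cb^2K^{3/2}).$$

Except with probability $\varepsilon/2+q$, we have $|\hat S|>b$, and then $\Delta\le P(E\mid\mathcal D)$. By Markov's inequality, $P(E\mid\mathcal D)\le\sqrt q$ except with probability $\sqrt q$. For large $K$, we have $q+\sqrt q\le\varepsilon/2$ and $\sqrt q\le\exp(-c_\varepsilon K^{3/2})$. ∎

*Proof of Corollary 2.4.* The lower bounds on $\Delta$ follow from Theorem 2.2(a) by conditioning on the inputs. For the upper bounds we may assume that $n$ is large. Apply Lemma A.4 with $\lceil e^n\rceil$ in place of $m$. This gives finitely many fixed points $x_i\in\mathcal X$ and weights that satisfy (10) with $K=n$.

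Every ball around $x_i$ has positive probability. As $m\to\infty$, the mean label in such a ball converges almost surely to the mean of $\sigma(f)$ over it under the input distribution. As the ball shrinks, that mean converges in $L^2$ to $\sigma(f(x_i))$, because $f$ is continuous in mean square.

Hence for any $\eta,p>0$ and all large $m$, some estimator $\hat S$ satisfies $|\hat S-S|\le|R|+\eta$ with probability at least $1-p$. Steps 2 and 3 above now apply with $\eta$ and $p$ arbitrarily small. ∎

### A.5 Laplace Approximations

*Proof of Theorem 2.5.* Let $V=\langle\Phi(\bar v),\Sigma\Phi(\bar v)\rangle>0$. Since $\phi(\delta v)/\delta\to\Phi(\bar v)$, we have $z_\infty=S_\mu/\sqrt{\pi V/8}$.

(a) Take $a$ from Lemma A.2. By Cauchy–Schwarz, $\sigma'\le1/4$ and $\sigma_0^2\le m$,

$$1=\langle a,\Phi(\bar v)\rangle^2\le V\langle a,\Sigma^{-1}a\rangle\le V\Big(\frac{CK^\beta}{\sigma_0^2}+\frac1{4m}\Big)\le\frac{CK^\beta}{\sigma_0^2}\,V.$$

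(b) The construction in Lemma A.4 does not depend on the profile. By Markov's inequality and Lemma A.1, one realization therefore works for both models:

$$R:=\Phi(\bar v)-\sum_{i=1}^N\nu_i\phi(x_i)\qquad\text{satisfies}\qquad\|R\|\le CK^{-\beta/2}.$$

Use $q_i\ge N$ copies of $x_i$, with $\sum_iq_i=m$. Label them so that the fraction $p_i$ of positive labels is within $1/q_i$ of $\sigma(v^\top x_i)$.

Applying (5) to $k(u,u')=b_1u^\top u'$ gives a vector $\mu_*$ with $\|\mu_*\|\le C$, $f_{\mu_*}(x)=v^\top x$ and $\langle\mu_*,\Phi(\bar v)\rangle=1$. Up to an additive constant, $\mu$ minimizes

$$\tfrac12\|\mu\|^2+\sum_{i=1}^Nq_i\,\mathrm{KL}\big(p_i\,\|\,\sigma(f_\mu(x_i))\big),$$

where KL is the divergence between Bernoulli laws. Since $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$, the value at $\mu_*$ is at most $C+C\sum_i1/q_i\le C$.

It follows that $\|\mu\|\le C$. By Pinsker's inequality, it also follows that $|p_i-\sigma(f_\mu(x_i))|\le C/\sqrt N$. Since $|v^\top x_i|\le r$, for large $K$ we get

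$$|f_\mu(x_i)-v^\top x_i|\le Cm^{-1/4},\qquad\sigma'(f_\mu(x_i))\ge c.$$

Therefore, for large $K$,

$$|S_\mu-1|\le\|\mu-\mu_*\|\,\|R\|+\sum_i|\nu_i|\,|f_\mu(x_i)-v^\top x_i|\le CK^{-\beta/2}+Cm^{-3/16}\le\tfrac12.$$

Next, $\Sigma\preceq\sigma_0^2I$ and $\Sigma^{-1}\succeq cN\,\phi(x_i)\otimes\phi(x_i)$. The latter implies $\|\Sigma^{1/2}\phi(x_i)\|\le C/\sqrt N$. Hence

$$\sqrt V\le\sigma_0\|R\|+\sum_i|\nu_i|\,\|\Sigma^{1/2}\phi(x_i)\|\le C\sigma_0K^{-\beta/2}+Cm^{-3/16}\le C\sigma_0K^{-\beta/2}.$$

This gives $z_\infty\ge cK^{\beta/2}/\sigma_0$.

It remains to evaluate the bound of Theorem 2.1. We have $\|\mu\|\ge S_\mu/\|\Phi(\bar v)\|\ge c$. Applying (5) to the constant kernel $b_0$ gives a vector of norm at most $C$ whose inner product with every $\phi(x_i)$ is at least one. Hence $1/\lambda_{\min}(\Sigma)=\|\Sigma^{-1}\|\ge cm$, and the bound is at least $c\sqrt m$. ∎
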